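\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb,amsthm,amsmath,mathrsfs}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newdefinition{defn}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{frontmatter}

\title{Bounds on the Vapnik-Chervonenkis dimension of rotated cubes and parallelepipeds in $\R^d$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Axis-parallel cubes in $\R^d$ have Vapnik-Chervonenkis (VC) dimension $\lfloor(3d+1)/2\rfloor$. We prove that for large $d$ the VC dimension of cubes of arbitrary orientation lies between $0.253\,d^2\log_2d$ and $(\frac12+o(1))d^2\log_2d$. For parallelepipeds and for simplices the leading constant is exactly $\frac12$. If the rotations of the cube are replaced by their first-order approximations, it is exactly $\frac14$. Thus the curvature of the rotation group affects the leading term of the VC dimension.
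\end{abstract}

\begin{keyword}
Vapnik-Chervonenkis dimension \sep discrete geometry \sep rotated cubes
\end{keyword}

\end{frontmatter}

\section{Introduction}

The Vapnik-Chervonenkis (VC) dimension \cite{vc} controls the number of samples needed to learn a family of sets, and it is a basic problem to compute it for families that arise in geometry. Despres \cite{despres} found that axis-parallel cubes in $\R^d$ have VC dimension $\lfloor(3d+1)/2\rfloor$; another proof is given in \cite{gk}. On the $d$-dimensional torus, Gillibert, Lachmann and M\"ullner \cite{glm} obtained the value $(1+o(1))d\log d$. (All logarithms are to base $2$.) Here we stay in $\R^d$ and ask how much larger a shattered set can be when the cube may be rotated, or moved by an arbitrary invertible affine map.

\begin{defn}
A family $\mathscr C$ of sets \emph{shatters} a finite set $S$ if each subset of $S$ equals $S\cap C$ for some $C\in\mathscr C$. Its \emph{VC dimension} is the supremum of $|S|$ over all such $S$.
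\end{defn}

\begin{defn}
For a $d\times d$ matrix $R$, a vector $b\in\R^d$ and $r>0$, put
\[
C(R,b,r)=\{x\in\R^d:\|Rx-b\|_\infty\leqslant r\}.
\]
This set is a \emph{parallelepiped} if $R$ is invertible. It is a \emph{cube} if $R=e^A$ with $A$ antisymmetric, that is, if $R$ is a rotation. We call it a \emph{linearized cube} if $R=\Id+A$ with $A$ antisymmetric.
\end{defn}

We prove the following estimates, each with an error of $O(d^2\log\log d)$.
\begin{enumerate}
\item[(i)] Parallelepipeds have VC dimension $\frac12d^2\log d$, and so do simplices.
\item[(ii)] Linearized cubes have VC dimension $\frac14d^2\log d$.
\item[(iii)] Cubes have VC dimension at least $(\frac14+\frac{27}{8192})d^2\log d$ and at most $\frac12d^2\log d$.
\end{enumerate}
In (i) and (ii) the defining inequalities are linear in the parameters, and each parameter contributes $\frac12\log d$. Cubes have as many parameters as linearized cubes and agree with them to first order, so one might expect the constant $\frac14$ for cubes as well. By (iii) this is false. The construction uses only congruent copies of $[-1,1]^d$, as close to their standard position as we please. We do not determine the constant for cubes, and it remains open whether the constant $\frac12$ in (iii) can be lowered.

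The closest earlier results concern intersections of $k$ half-spaces in $\R^d$. Their VC dimension is $O(dk\log k)$ by Blumer, Ehrenfeucht, Haussler and Warmuth \cite{behw}, and $\Omega(dk\log k)$ for $d\geqslant4$ by Csik\'os, Kupavskii and Mustafa \cite{ckm}. The order of magnitude in (i) and (iii) can be deduced from this, because any $k$ half-spaces of $\R^m$ are the traces of $k$ half-spaces of $\R^{m+k}$ with orthogonal normals. Our contribution is the sharp constants in (i) and (ii) and the separation between (ii) and (iii). To our knowledge the leading constant was not known for any of these families.

Section \ref{upper} gives the upper bounds by counting cells of an arrangement. Section \ref{lower} builds shattered sets from perturbations of the identity matrix and completes (i) and (ii). Section \ref{cubes} completes (iii), using an idea from Strassen's work on matrix multiplication \cite{strassen}. Throughout, $d$ is sufficiently large, $[n]=\{1,\dotsc,n\}$, and $e_1,\dotsc,e_d$ is the standard basis of $\R^d$.

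\section{Establishing the upper bounds}
\label{upper}

We need the bound of Clarkson and Shor \cite{cs} on shallow cells, with its dependence on the dimension made explicit. The proof combines their sampling method with Seidel's argument \cite{seidel} for the upper bound theorem.

\begin{lem}
\label{cells}
Let $h_1,\dotsc,h_n$ be affine functions on $\R^D$, where $n\geqslant D\geqslant2$. Let $\ell\geqslant1$ and $a=\lfloor D/2\rfloor$. The number of sets of the form $\{s:h_s(\theta)>0\}$, $\theta\in\R^D$, that have at most $\ell$ elements is at most
\[
2(2e)^D\binom na\Bigl(1+\frac\ell D\Bigr)^{D-a}.
\]
\end{lem}

\begin{proof}
Choose one $\theta$ for each such set. Subtract a small positive constant from the functions, so that none vanishes at a chosen point, and then perturb them so that their zero sets are hyperplanes in general position. This preserves the chosen sets. The chosen points lie in distinct cells of the arrangement. Each of these cells has a vertex, at most $\ell$ functions are positive at that vertex, and a vertex belongs to $2^D$ cells. So the number of sets is at most $2^DV$, where $V$ counts the vertices at which at most $\ell$ functions are positive.

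Keep each function independently with probability $p=D/(D+\ell)$, and let $P$ be the polyhedron on which all kept functions are nonpositive. Each of the $V$ vertices is a vertex of $P$ with probability at least $p^D(1-p)^\ell\geqslant(p/e)^D$.

Fix a generic linear height function. Of the $D$ edges at a vertex of $P$, at least $D-a$ go up or at least $D-a$ go down. The vertex is therefore the unique lowest point or the unique highest point of a face of $P$ cut out by $a$ kept hyperplanes. Hence the expected number of vertices of $P$ is at most $2\binom nap^a$. Comparing the two estimates bounds $V$ as required.
\end{proof}

\begin{thm}
\label{upperthm}
Let $k\leqslant2d$ and $d^2/4\leqslant D\leqslant4d^2$. Let $f_1,\dotsc,f_k$ be real functions of $(\theta,x)\in\R^D\times\R^d$ that are affine in $\theta$ for fixed $x$ and affine in $x$ for fixed $\theta$. Then the family of sets
\[
C_\theta=\{x:f_i(\theta,x)\leqslant0\text{ for all }i\in[k]\}
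\]
has VC dimension at most $\frac D2\log d+O(d^2\log\log d)$.
\end{thm}

\begin{proof}
Let $S$ be a shattered set of $N$ points. We may assume $N\geqslant4d^2$. Call a subset of $S$ a \emph{cap} if it is the part of $S$ on which some affine function is positive. Half-spaces have VC dimension $d+1$, so by Sauer's lemma \cite{sauer} there are at most $(N+1)^{d+1}\leqslant N^{2d}/2$ caps. A uniformly random subset of $S$ contains a given cap of more than $2d\log N$ points with probability less than $N^{-2d}$. Thus at least $2^{N-1}$ subsets $B$ of $S$ contain no cap that large.

For each such $B$ choose $\theta$ with $S\setminus C_\theta=B$. Of the $kN$ inequalities $f_i(\theta,x)\leqslant0$ with $i\in[k]$ and $x\in S$, at most $\ell=4d^2\log N$ are violated, and the violated ones determine $B$. We apply Lemma \ref{cells} with $n=kN$. Since $\binom na\leqslant(en/a)^a\leqslant(50N/d)^{D/2}$ and $1+\ell/D\leqslant17\log N$, taking logarithms gives
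\[
N\leqslant\frac D2\log\frac Nd+O(d^2\log\log N).
\]
This forces $N=O(d^2\log d)$. Substituting that estimate on the right proves the theorem.
\end{proof}

Taking $D=d^2+d$ for parallelepipeds, $D=(d+1)^2$ for simplices and $D=\binom d2+d+1$ for linearized cubes gives the upper bounds in (i) and (ii). The upper bound in (iii) follows because cubes are parallelepipeds.

\section{Establishing the lower bounds for linear families}
\label{lower}

A pair of entries in one row of $R$, set proportional to $(t,1/t)$, will let the corresponding facet remove a prescribed subset from the $t$th of many small groups of points. The first lemma says that $n$ facets acting in this way can shatter about $n\log n$ points. The use of groups, random patterns and Hall's theorem is due to Gillibert, Lachmann and M\"ullner \cite[Section 4]{glm}. We put $\kappa=1/(2d^2)$.

\begin{lem}
\label{cover}
For each $n\in[d]$ there are a set $X_n$ with
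\[
|X_n|\geqslant n\log n-O(n\log\log d)
\]
and numbers $g_x\in[d]$ and $w_{x,i}\in\R$, for $x\in X_n$ and $i\in[n]$, with the following properties. The quantity
\[
\phi_{x,i}(t)=w_{x,i}-\frac t{g_x}-\frac{g_x}t
\]
has absolute value at least $\kappa$ for every $t\in[d]$. Moreover, every subset of $X_n$ equals $\{x:\phi_{x,i}(t_i)>0\text{ for some }i\}$ for some $t_1,\dotsc,t_n\in[d]$.
\end{lem}

\begin{proof}
Let $L=\lfloor\log(n/(4\log^2d))\rfloor$ and $G=\lfloor n-n/\log d\rfloor$. If $L<1$ we may take $X_n$ empty. Otherwise let $X_n$ be the union of disjoint groups $Y_1,\dotsc,Y_G$ of $L$ elements each; this has the required size. For $i\in[n]$ and $g\in[G]$ choose a subset $Z_{i,g}$ of $Y_g$ uniformly and independently.

We claim that with positive probability, for every $B\subseteq X_n$ there is an injection $g\mapsto i(g)$ with $Z_{i(g),g}=B\cap Y_g$ for all $g$. If not, Hall's theorem gives $a\geqslant1$ groups, a subset of each, and $a-1$ indices, such that no other index $i$ has $Z_{i,g}$ equal to the specified subset in any of these groups. There are at most $(G2^Ln)^a\leqslant d^{3a}$ choices of these data. At least $n/\log d$ other indices remain, so each choice has probability at most $\exp(-a2^{-L}n/\log d)\leqslant d^{-4a}$. As $\sum_{a\geqslant1}d^{-a}<1$, the claim follows.

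Fix such sets $Z_{i,g}$. For $x\in Y_g$ put $g_x=g$, and let $w_{x,i}$ be $2+\kappa$ if $x\in Z_{i,g}$ and $2-\kappa$ otherwise. For distinct $t,g\in[d]$ we have $t/g+g/t\geqslant2+2\kappa$. So $\phi_{x,i}(t)=\kappa$ if $t=g_x$ and $x\in Z_{i,t}$, and $\phi_{x,i}(t)\leqslant-\kappa$ in all other cases. To obtain $B$, take $t_{i(g)}=g$ and give the remaining $t_i$ the value $d$, which exceeds $G$.
\end{proof}

Each row of $R$ will take part in many copies of this construction at once. To organize them, fix a partition of $[d]$ into $O(\log d)$ \emph{blocks}, each of size at most $d/\log d$.

\begin{defn}
A \emph{bundle} $\beta$ consists of a nonempty subset $I_\beta$ of one block, called its set of rows, and two vectors $\xi_\beta,\eta_\beta\in\R^d$ whose coordinates in that block are zero. Given a finite family of bundles, a \emph{state} $t$ assigns a number $t_{\beta,i}\in[d]$ to every $\beta$ and every $i\in I_\beta$. A matrix $M(t)$ depending on the state \emph{steers} $\beta$ if for each $i\in I_\beta$ there are $\alpha_i>0$ and $u_i,v_i\in\R$, independent of $t$, such that for all states
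\[
\bigl|(M(t)\xi_\beta)_i-u_i-\alpha_it_{\beta,i}\bigr|\leqslant\frac{\alpha_i}{8d^3},
\qquad
\Bigl|(M(t)\eta_\beta)_i-v_i-\frac{\alpha_i}{t_{\beta,i}}\Bigr|\leqslant\frac{\alpha_i}{8d^3}.
\]
\end{defn}

In estimates as $\eps\to0$, the implied constants may depend on all the other data.

\begin{lem}
\label{realize}
Consider a finite family of bundles and, for each state $t$, matrices
\[
R_\eps(t)=\Id+\eps A(t)+\eps^2E(t)+O(\eps^3),
\]
where $A(t)_{ij}=0$ whenever $i$ and $j$ lie in the same block. Suppose that each bundle $\beta$ satisfies one of the following conditions.
\begin{enumerate}
\item[(1)] $A$ steers $\beta$.
\item[(2)] $E$ steers $\beta$, and $(A(t)\xi_\beta)_i=(A(t)\eta_\beta)_i=0$ for all $t$ and all $i\in I_\beta$.
\end{enumerate}
Then for all small $\eps>0$ there are vectors $b(t)=O(\eps^2)$ such that the sets $C(R_\eps(t),b(t),1)$ shatter a set of $\sum_\beta|X_{|I_\beta|}|$ points. For each of these points $p$, all coordinates of $R_\eps(t)p-b(t)$ exceed $-1$.
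\end{lem}

\begin{proof}
Write $R=R_\eps(t)$, and note that the diagonal blocks of $R$ are $\Id+O(\eps^2)$. Define $b=b(t)$ by $b_i=(Rz)_i-1$, where $z$ is the indicator vector of the block containing $i$. Then $b=O(\eps^2)$.

Fix a bundle $\beta$. Let $z$ be the indicator vector of its block, and let $\nu\in\{1,2\}$ be the number of a condition that it satisfies. Take a copy of $X_{|I_\beta|}$, with the indices of Lemma \ref{cover} renamed as the elements of $I_\beta$. Choose $\rho>0$ so small that
\[
y_x=\rho(\xi_\beta/g_x+g_x\eta_\beta)
\]
satisfies $\|y_x\|_\infty\leqslant\frac12$ for every $x$ in this copy. Let $q_x$ vanish outside the block, and for $i$ in the block put
\[
(q_x)_i=
\begin{cases}
\eps^\nu\rho\,(u_i/g_x+g_xv_i+\alpha_iw_{x,i})&\text{if }i\in I_\beta,\\
-\sqrt\eps&\text{otherwise.}
\end{cases}
\]
The point representing $x$ is $p_x=z-y_x+q_x$. It does not depend on the state.

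For $i$ outside the block, $|(Rp_x-b)_i|\leqslant\frac12+O(\eps)$. For $i$ in the block,
\[
(Rp_x-b)_i=1-(Ry_x)_i+(q_x)_i+O(\eps^{5/2}).
\]
If $i\notin I_\beta$ this is $1-\sqrt\eps+O(\eps)$, because $(y_x)_i=0$. If $i\in I_\beta$, then $(Ry_x)_i=\eps^\nu(My_x)_i+O(\eps^{\nu+1})$, where $M$ is the steering matrix. In that case
\[
(Rp_x-b)_i=1+\eps^\nu\rho\alpha_i\bigl(\phi_{x,i}(t_{\beta,i})+\delta\bigr)+o(\eps^\nu),
\qquad |\delta|\leqslant\frac{2d}{8d^3}=\frac\kappa2.
\]
There are finitely many points and states. So for small $\eps$ all these coordinates exceed $-1$, and $p_x$ lies outside $C(R,b,1)$ exactly when $\phi_{x,i}(t_{\beta,i})>0$ for some $i\in I_\beta$. The state can be chosen separately on each bundle, so by Lemma \ref{cover} we can exclude exactly any prescribed collection of the points. In particular the points are distinct, and they are shattered.
\end{proof}

Call a bundle \emph{plain} if $\xi_\beta=e_j$ and $\eta_\beta=e_k$ with $j\neq k$, and say that it \emph{occupies} the matrix positions $I_\beta\times\{j,k\}$.

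\begin{lem}
\label{plain}
For every $F\subseteq[d]\times[d]$ there is a family of plain bundles, occupying disjoint subsets of $F$, with
\[
\sum_\beta|X_{|I_\beta|}|\geqslant\frac{|F|}2\log d-O(d^2\log\log d).
\]
\end{lem}

\begin{proof}
Discard the at most $d^2/\log d$ positions whose row and column lie in the same block. Then, for as long as possible, select a plain bundle that has at least $d/\log^4d$ rows and occupies only unused positions of $F$.

Suppose that $n_i$ positions remain in row $i$ at the end. Within a block, any two columns have remaining positions in fewer than $d/\log^4d$ common rows. Summing over the rows of the block gives $\sum n_i(n_i-1)\leqslant d^3/\log^4d$, and so $\sum n_i=O(d^2/\log^2d)$ by the Cauchy--Schwarz inequality. There are $O(\log d)$ blocks, so $\sum_\beta|I_\beta|=|F|/2-O(d^2/\log d)$. Since $\log|I_\beta|\geqslant\log d-4\log\log d$, the estimate follows from Lemma \ref{cover}.
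\end{proof}

For such a family, let $H(t)$ be the matrix with $H_{ij}=t_{\beta,i}$ and $H_{ik}=1/t_{\beta,i}$ whenever $i\in I_\beta$, $\xi_\beta=e_j$ and $\eta_\beta=e_k$, and with zeros elsewhere. It steers every bundle of the family, as does any matrix that agrees with it on $F$.

\begin{thm}
\label{linear}
Parallelepipeds and simplices in $\R^d$ each have VC dimension $\frac12d^2\log d+O(d^2\log\log d)$. Linearized cubes in $\R^d$ have VC dimension $\frac14d^2\log d+O(d^2\log\log d)$.
\end{thm}

\begin{proof}
The upper bounds were proved in Section \ref{upper}. For the lower bounds we use Lemmas \ref{realize} and \ref{plain} with $A=0$ and $R_\eps=\Id+\eps^2E$.

For parallelepipeds take $F=[d]\times[d]$ and $E=H$. By the last assertion of Lemma \ref{realize}, the same points are shattered by the simplicial cones $\{x:(R_\eps x-b)_i\leqslant1\text{ for all }i\}$. Truncating these cones far from their apexes gives simplices. For linearized cubes let $F$ consist of the positions above the diagonal, and take $E=H-H^{\mathsf T}$.
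\end{proof}

\section{Establishing the lower bound for cubes}
\label{cubes}

If $A$ and $W$ are antisymmetric, then $\exp(\eps A+\eps^2W)$ is a rotation with second-order term $E=W+A^2/2$. Thus Lemma \ref{realize} produces a set shattered by cubes whenever its matrices satisfy
\begin{equation}
\label{rotation}
A+A^{\mathsf T}=0,\qquad E+E^{\mathsf T}=A^2.
\end{equation}
For fixed $A$ we can prescribe only one of $E_{jk}$ and $E_{kj}$. Suppose, however, that $(A^2)_{jk}=-\sum_iA_{ij}A_{ik}$ is dominated by a single term, whose two factors are proportional to $t$ and $1/t$. That term does not depend on $t$. The two entries of $A$ can then steer a bundle, while a very small correction to one of them lets us prescribe both $E_{jk}$ and $E_{kj}$.

To arrange this for a positive proportion of all pairs $\{j,k\}$ we use quadratic weights on the solutions of $i+j+k=0$. They come from Strassen's degeneration of a matrix product into independent scalar products \cite{strassen}. We also need many rows to share each bundle. For this we take the indices in $\mathbb Z^6$ and sort them by the value of an inner product, in the spirit of Behrend's construction \cite{behrend}.

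\begin{thm}
\label{cubethm}
There is a set of at least
\[
\Bigl(\frac14+\frac{27}{8192}\Bigr)d^2\log d-O(d^2\log\log d)
\]
points in $\R^d$ that is shattered by cubes. Given any neighbourhood of the identity in the group of rigid motions, the set can be chosen so that it is shattered by the images of $[-1,1]^d$ under motions in that neighbourhood.
\end{thm}

\begin{proof}
Let $m$ be the largest integer with $3(2m+1)^6\leqslant d$. Choose disjoint sets $I,J,K\subseteq[d]$ and identify each with $\{-m,\dotsc,m\}^6$. Sums, inner products and Euclidean norms of indices refer to this identification. Choose the blocks so that each of $I$, $J$, $K$ is a union of blocks. Let
\[
T=\{(i,j,k)\in I\times J\times K:i+j+k=0\}.
\]
Any two members of a triple in $T$ determine the third, and
\[
|T|=(3m^2+3m+1)^6=\Bigl(\frac34\Bigr)^6\frac{d^2}9+O(d^{11/6})=\frac{81}{4096}d^2+O(d^{11/6}).
\]

\emph{The bundles.} Partition $T$ into classes according to $j$, the value of $\ip ij$, and the block containing $i$. The inner product takes $O(m^2)=O(d^{1/3})$ values, so there are $O(d^{4/3}\log d)$ classes. The triples in a class $\beta$ have distinct first members. These will be the rows $I_\beta$ of a bundle, whose vectors we specify below.

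Next define a set $F$ of positions. Start with all positions above the diagonal. For each $(i,j,k)\in T$, delete the positions corresponding to the pairs $\{i,j\}$ and $\{i,k\}$, and add whichever of $(j,k)$ and $(k,j)$ lies below the diagonal. Then $|F|=\binom d2-|T|$. Take the plain bundles given by Lemma \ref{plain} for $F$, with their matrix $H$.

A state now consists of the numbers that determine $H$, together with one number $t_\tau\in[d]$ for each $\tau\in T$.

\emph{The matrices.} Let $\lambda>0$ be small. In estimates as $\lambda\to0$ the dimension $d$ is fixed. Given a state, we introduce an unknown $s_\tau$ for each $\tau=(i,j,k)\in T$ and put
\[
A_{ij}=-A_{ji}=\lambda^{2\ip ij}t_\tau,
\qquad
A_{ik}=-A_{ki}=\lambda^{|i|^2+2\ip ik}s_\tau.
\]
All other entries of $A$ are zero. In particular $A$ vanishes on $F$ and on the diagonal blocks. Let $E^0$ be the matrix, independent of the state, with $E^0_{jk}=E^0_{kj}=-\frac12\lambda^{-|i|^2}$ for $(i,j,k)\in T$ and zeros elsewhere. We prescribe
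\[
E=E^0+\lambda H\quad\text{on }F.
\]

The only pairs of opposite positions that both lie in $F$ are $(j,k)$ and $(k,j)$ with $\tau=(i,j,k)\in T$. Since $A^2$ is symmetric, we can complete $E$ to a solution of \eqref{rotation} provided that $E_{jk}+E_{kj}=(A^2)_{jk}$ for these pairs. In the sum $(A^2)_{jk}=-\sum_{i'\in I}A_{i'j}A_{i'k}$, the term indexed by $i'$ carries $\lambda$ to the power
\[
|i'|^2+2\ip{i'}{j+k}=|i'-i|^2-|i|^2.
\]
After multiplication by $-\lambda^{|i|^2}$, the required equation is therefore
\begin{equation}
\label{system}
t_\tau s_\tau+\sum_{i'\neq i}\lambda^{|i'-i|^2}t_{\tau'}s_{\tau''}
=1-\lambda^{|i|^2+1}(H_{jk}+H_{kj}).
\end{equation}
Here $\tau'$ is the triple containing $i'$ and $j$, and $\tau''$ is the triple containing $i'$ and $k$. The term is omitted if either triple does not exist.

The equations \eqref{system} form a square linear system in the unknowns $s_\tau$. Its coefficients are polynomials in $\lambda$, and at $\lambda=0$ it reads $t_\tau s_\tau=1$. So for small $\lambda$ it has a solution with
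\begin{equation}
\label{solution}
s_\tau=1/t_\tau+O(\lambda),
\end{equation}
uniformly over the finitely many states. This defines $A(t)$ and $E(t)$ satisfying \eqref{rotation}.

\emph{Steering.} The matrix $E$ steers each plain bundle, with $\alpha_i=\lambda$ and with $u_i,v_i$ the appropriate entries of $E^0$. As $A$ vanishes on $F$, these bundles satisfy condition (2) of Lemma \ref{realize}.

Now let $\beta$ be one of the classes of $T$. The index $j$ and the number $\alpha=\lambda^{2\ip ij}$ are common to all its triples. Put
\[
\xi_\beta=e_j,\qquad
\eta_\beta=\alpha\sum_{(i',j,k')\in\beta}\lambda^{-|i'|^2-2\ip{i'}{k'}}e_{k'}.
\]
Both vectors vanish on $I$, so we have a bundle. Let $\tau=(i,j,k)\in\beta$. Then $(A\xi_\beta)_i=\alpha t_\tau$. In $(A\eta_\beta)_i/\alpha$, the term indexed by $(i',j,k')$ is either zero or one of the unknowns multiplied by $\lambda$ to the power
\[
|i|^2-|i'|^2+2\ip{i-i'}{k'}=|i-i'|^2-2\ip{i-i'}j=|i-i'|^2.
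\]
The first equality uses $k'=-i'-j$, and the second uses $\ip ij=\ip{i'}j$. The term with $i'=i$ is $s_\tau$ and the others are $O(\lambda)$. By \eqref{solution},
\[
(A\eta_\beta)_i=\alpha\bigl(1/t_\tau+O(\lambda)\bigr).
\]
Hence we can fix $\lambda$ so small that $A$ steers all these bundles, which is condition (1).

\emph{The number of points.} Apply Lemma \ref{realize} to the rotations
\[
R_\eps=\exp\bigl(\eps A+\eps^2(E-A^2/2)\bigr).
\]
As $\eps\to0$ we have $R_\eps\to\Id$ and $b\to0$, so the motions lie in any given neighbourhood of the identity. By Lemma \ref{plain}, the plain bundles contribute at least
\[
\frac12\Bigl(\binom d2-|T|\Bigr)\log d-O(d^2\log\log d)
\]
points. The $O(d^{4/3}\log d)$ classes have $|T|$ rows in total, so their average size is $\Omega(d^{2/3}/\log d)$. By Lemma \ref{cover} and the convexity of $n\log n$, they contribute at least
\[
\frac23|T|\log d-O(d^2\log\log d)
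\]
points. The sum of these bounds is $(d^2/4+|T|/6)\log d-O(d^2\log\log d)$, and $|T|/6=\frac{27}{8192}d^2+O(d^{11/6})$.
\end{proof}

\end{document}
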